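# Robust Blackbox Optimization without Smoothness, and Its Price in Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Blackbox optimizers based on LP decoding recover the gradient of a smooth reward even when 23% of the measurements are arbitrarily corrupted. We ask whether this survives when the reward is only Lipschitz, and how accurate the remaining measurements must then be. It does survive. If Gaussian perturbations are correlated at a random scale, then $O(d)$ measurements and one linear program yield a Goldstein subgradient with error $O(1/\sqrt{\log(1/\eta)})$, where $\eta$ bounds the errors of the uncorrupted measurements. This gives stationary points of nonsmooth, nonconcave functions at the rate known without outliers. We also prove that the logarithmic error cannot be improved, up to polylogarithmic factors in the batch size, by any choice of query points and decoder. For optimizers that use Gaussian batches, exponentially small noise is necessary unless the number of rounds grows linearly with the dimension.

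## 1 Introduction

Policy search is often posed as the problem

$$\max_{\theta\in\mathbb R^d}F(\theta),$$

where the reward $F$ can be evaluated but not differentiated. Evolution strategies (ES) [2] evaluate $F$ in parallel at points $\theta+\sigma g_i$, with $g_i$ standard Gaussian. They combine the results into an estimate of the gradient of the smoothed reward

$$F_\sigma(\theta)=\mathbb E\,F(\theta+\sigma g).$$

One wrong evaluation can ruin this estimate. The Robust Blackbox Optimization (RBO) method of Choromanski et al. [1] therefore fits the gradient by $\ell_1$ regression, also called LP decoding. By a theorem of Dwork, McSherry and Talwar [3], it tolerates any fraction of outliers below $\rho^*\approx0.239$. If $F$ is $\lambda$-smooth and the other measurements have error at most $\eta$, the gradient error is $O(\sqrt{\eta d\lambda})$.

Smoothness is essential to that argument, because it makes $F$ nearly affine on the batch once $\sigma$ is small. Yet blackbox methods are attractive largely because they accept contact dynamics and nondifferentiable policies. For such rewards, shrinking $\sigma$ may achieve nothing: at the tip of a cone, the regression problem is the same for every $\sigma$. This leads to our question.

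> *Is robust gradient recovery possible for every Lipschitz function, and how precise must the uncorrupted measurements be?*

It is possible, for every outlier fraction below $\rho^*$. For an $L$-Lipschitz function and target error $\epsilon$, about $(L/\epsilon)^2$ bits of precision suffice. In high dimension this many are also necessary, up to polylogarithmic factors in the batch size. Without outliers, logarithmically many bits are enough. Outliers and small errors are thus each harmless alone and exponentially costly together.

Without outliers, nonsmooth nonconcave optimization is well studied under Goldstein's notion of stationarity [5, 6]. Lin, Zheng and Jordan [7] gave derivative-free guarantees. Kornowski and Shamir [8] improved them to $O(d\delta^{-1}\epsilon^{-3})$ evaluations in $O(\delta^{-1}\epsilon^{-3})$ rounds, using the reduction of Cutkosky, Mehta and Orabona [9]. We use the same reduction and match these rates. Other work treats heavy-tailed stochastic noise [10] or uniformly bounded errors [11, 12]. Neither model allows a constant fraction of arbitrary answers.

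Our upper bound draws on quantitative differentiation, the principle that a Lipschitz function is nearly affine at most locations and scales [13, 14]. Closest to our Lemma 1 is the work of Hytönen and Naor [15], who prove such estimates using Taylor polynomials of the heat evolution of the function. Our lemma is a Gaussian version with a dimension-free constant. Lee, Sidford and Vempala [16] used near-linearity around a random point to compute subgradients of *convex* functions, where polynomial precision is enough. Sums of oscillations at many scales are known to obstruct affine approximation [17]. Our lower bounds must do more, because a decoder need not rely on affine approximation.

We first describe the estimator, then state its guarantees and the lower bounds. The longer proofs are in the Appendix.

## 2 A Multiscale Regression Perspective on Gradient Estimation

Throughout, $F:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz and $d\ge2$. Its Goldstein subdifferential is

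$$\partial_\delta F(\theta)=\overline{\operatorname{conv}}\{\nabla F(x):\ \|x-\theta\|<\delta,\ F\text{ is differentiable at }x\}.$$

The point $\theta$ is *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta F(\theta))\le\epsilon$.

**Definition 1 (measurements).** In each round the optimizer submits $k$ points $x_1,\dots,x_k$. A *$(\rho,\eta)$-adversary* returns numbers $y_1,\dots,y_k$ such that $|y_i-F(x_i)|\le\eta$ for all but at most $\rho k$ indices. The adversary knows $F$ and everything the optimizer has done so far, but not its future random choices.

The letters $c,C$ denote positive constants that depend only on $\rho$.

### 2.1 A random-scale algorithm

> **Algorithm 1: LP decoding at a random scale**
>
> **Input:** point $\theta$, radius $\sigma$, depth $J\ge1$, batch size $k$, Lipschitz bound $L$.
>
> 1. Draw $U$ uniformly from $[0,J]$ and set $s=\sigma e^{-U}$.
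> 2. Draw independent $g_0,\dots,g_k\sim\mathcal N(0,I_d)$ and set $x_0=\theta+\sqrt{\sigma^2-s^2}\,g_0$.
> 3. Submit $x_i=x_0+sg_i$ for $i=1,\dots,k$, and receive $y_1,\dots,y_k$.
> 4. Find $(a,v)$ minimizing $\sum_{i=1}^k|y_i-a-s\langle v,g_i\rangle|$.
>
> **Output:** the projection $\hat v$ of $v$ onto the ball of radius $L$.

Each $x_i$ has law $\mathcal N(\theta,\sigma^2I_d)$, as in ordinary ES. Only the joint law has changed. Because we fit an intercept, we do not need a trusted measurement of $F(\theta)$.

### 2.2 The total nonlinearity over all scales

For $0<s\le\sigma$, take $x_0$ as in step 2 and an independent standard Gaussian $g$. Define the residual

$$R_s=F(x_0+sg)-F_s(x_0)-s\langle\nabla F_s(x_0),g\rangle .$$

At a given scale, $R_s/s$ can be of order $L$. The next lemma shows that this happens at few scales, whatever the dimension.

**Lemma 1.**
$$\int_0^\sigma\frac{\mathbb E R_s^2}{s^2}\,\frac{ds}{s}
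=\frac12\Big(\mathbb E\|\nabla F(\theta+\sigma g)\|^2-\frac{\operatorname{Var}F(\theta+\sigma g)}{\sigma^2}\Big)\le\frac{L^2}{2}.$$

*Proof.* Expand $f(x)=F(\theta+\sigma x)$ in orthonormal Hermite polynomials, and let $w_n$ be the squared norm of its part of degree $n$. With $t=s^2/\sigma^2$ we have $F(x_0+sg)=f(\sqrt{1-t}\,g_0+\sqrt t\,g)$.

Since $s\nabla F_s(x_0)=\mathbb E_g[F(x_0+sg)g]$, the residual $R_s$ consists of the Hermite terms of degree at least two in $g$. Apply, in each coordinate, the addition formula

$$h_n(\sqrt{1-t}\,a+\sqrt t\,b)=\sum_{i=0}^n\sqrt{\tbinom ni t^i(1-t)^{n-i}}\;h_{n-i}(a)h_i(b).$$

Orthogonality gives $\mathbb ER_s^2=\sum_nw_np_n(t)$, where $p_n(t)=\Pr[\mathrm{Bin}(n,t)\ge2]$.

For $n\ge2$ we have $p_n'(t)=n(n-1)t(1-t)^{n-2}$, so integration by parts gives $\int_0^1p_n(t)t^{-2}dt=n-1$. The integral in the lemma is therefore $\frac1{2\sigma^2}\sum_{n\ge1}(n-1)w_n$. Finally, $\sum nw_n=\mathbb E\|\nabla f\|^2$ and $\sum_{n\ge1}w_n=\operatorname{Var}f$. ∎

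## 3 Robust Gradient Recovery for Lipschitz Functions

**Definition 2 (threshold and margin).** Let $X\sim\mathcal N(0,1)$, and set $\rho^*=\Pr[|X|>\sqrt{2\log2}]=0.2390\ldots$ For $0<\rho<\rho^*$, define $z$ by $\Pr[|X|>z]=\rho$ and put

$$\gamma=\sqrt{2/\pi}\,\big(\tfrac12-e^{-z^2/2}\big)>0 .$$

Without an intercept, the following stability property is known [3, 4]. We check that the intercept does not lower the threshold.

**Lemma 2.** *Let $0<\rho<\rho^*$ and $k\ge32(d+1)/\gamma^2$. With probability at least $1-e^{-\gamma^2k/8}$ over $g_1,\dots,g_k$, the following holds for all data $y_i=a_0+\langle v_0,g_i\rangle+e_i$ and all sets $S$ of at most $\rho k$ indices. Every minimizer $(a,v)$ of $\sum_i|y_i-a-\langle v,g_i\rangle|$ satisfies*

$$\|v-v_0\|\le\frac2{\gamma k}\sum_{i\notin S}|e_i| .$$

The two lemmas give our recovery guarantee.

**Theorem 1.** *Let $0<\rho<\rho^*$, $k\ge32(d+1)/\gamma^2$ and $\eta\le L\sigma e^{-J}$. Run Algorithm 1 against any $(\rho,\eta)$-adversary, and let $G=\nabla F_s(x_0)$. Then $\|G\|\le L$, $\mathbb EG=\nabla F_\sigma(\theta)$, and*

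$$\mathbb E\|\hat v-G\|\le\frac{4L}{\gamma\sqrt J}+2Le^{-\gamma^2k/8}.\tag{1}$$

*If also $\sigma\le\delta/(2\sqrt k)$, then*

$$\mathbb E\operatorname{dist}(\hat v,\partial_\delta F(\theta))\le\frac{4L}{\gamma\sqrt J}+4Le^{-\gamma^2k/8}.\tag{2}$$

In particular, the adversary can bias $\hat v$ only slightly. This is enough for optimization.

**Theorem 2.** *Let $0<\rho<\rho^*$, $0<\epsilon\le L$ and $\sup F-F(\theta_0)\le\Delta$. Suppose that*

$$k\ge C\big(d+\log(L/\epsilon)\big),\qquad \eta\le\frac{L\delta}{\sqrt k}\,e^{-CL^2/\epsilon^2}.$$

*There is a method that starts at $\theta_0$, makes*

$$T=O\!\left(\frac{(\Delta+L\delta)L^2}{\delta\epsilon^3}\right)$$

*calls to Algorithm 1, and returns $\bar\theta$ with $\mathbb E\operatorname{dist}(0,\partial_\delta F(\bar\theta))\le\epsilon$ against every $(\rho,\eta)$-adversary.*

When $\Delta\ge L\delta$ and $d\ge\log(L/\epsilon)$, the numbers of rounds and evaluations have the same order as in [8], although 23% of every batch may be corrupted. The convergence theorems of [1] assume smoothness and concavity, and Theorem 2 needs neither.

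## 4 Exponential Precision Is Necessary

Write $\Lambda=L\delta/\eta$, so that $\log_2\Lambda$ is the number of reliable bits in an uncorrupted measurement. The lower bounds hold for every $\rho\in(0,1)$, under the assumption

$$\Lambda\ge2,\qquad k\ge d\ge C\log k\,\log\Lambda .\tag{3}$$

### 4.1 One round, arbitrary queries

**Theorem 3.** *Assume (3). Consider any randomized procedure that submits $k$ points of $\mathbb R^d$ in one round and outputs a vector $v$. There are an $L$-Lipschitz $F$ and a $(\rho,\eta)$-adversary such that, with probability at least $1/3$,*

$$\operatorname{dist}(v,\partial_\delta F(0))\ge\frac{cL}{\log^4k\,\sqrt{\log\Lambda}} .$$

Suppose in addition that $\rho<\rho^*$, $k\ge Cd$ and $\Lambda\ge4k$. Apply (2) with $\sigma=\delta/(2\sqrt k)$ and $J=\log(L\sigma/\eta)\ge\frac12\log\Lambda$. The exponential term is absorbed because $k\ge\log\Lambda$. The minimax expected error of one-round recovery therefore lies between

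$$\frac{cL}{\log^4k\,\sqrt{\log\Lambda}}\qquad\text{and}\qquad\frac{CL}{\sqrt{\log\Lambda}} .$$

### 4.2 Many rounds, Gaussian queries

**Definition 3.** A *Gaussian batch method* chooses, in each round, a center $x_0$ and a radius $r\ge0$ as arbitrary randomized functions of the past. It then submits $x_0+rg_1,\dots,x_0+rg_k$, with fresh independent standard Gaussians $g_i$.

This class contains the method of Theorem 2. It also contains ES and RBO with $k$ fresh Gaussian perturbations per iteration, where $F(\theta)$ is measured by a batch of radius zero. Past data may be processed in any way, so the sample reuse and gradient flows of [1] are included.

**Theorem 4.** *Assume (3), and let*

$$\epsilon\le\frac{cL}{\log^{3/2}k\,\sqrt{\log\Lambda}},\qquad T\le\frac{cd}{\log^2\Lambda}.$$

*For every $T$-round Gaussian batch method there are an $L$-Lipschitz $F$ with $\sup F-F(0)\le L\delta$ and a $(\rho,\eta)$-adversary such that the output is $(\delta,\epsilon)$-stationary with probability at most $1/4$.*

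The proof shows that a whole corrupted batch reveals only $O(\log^2\Lambda)$ bits about where the stationary points are.

### 4.3 Comparison with the outlier-free case

Suppose $\rho=0$, and let $k\ge d$ be even. Query $\theta+\sigma g_i$ and form

$$\frac1{k\sigma}\sum_{i\le k/2}(y_{2i}-y_{2i-1})(g_{2i}-g_{2i-1}).$$

With exact values, this has mean $\nabla F_\sigma(\theta)$ and, by Gaussian concentration, variance $O(L^2d/k)$. Errors of size $\eta$ move it by $O(\eta/\sigma)$ in root mean square, because the Gaussian matrix has operator norm $O(\sqrt k)$. Given such a bound on the bias, the proof of Theorem 2 needs only second moments of order $L^2$. It therefore gives the same number of rounds whenever $\eta\le c\epsilon\delta/\sqrt k$.

For $\rho<1/2$, one can simulate an outlier-free measurement by taking the median of a batch of radius zero. This multiplies the number of rounds by $k$, and $k$ can be of order $d$. The linear dependence on $d$ in Theorem 4 is thus the right one.

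| Outliers | Error $\eta$ of the other measurements | Rounds |
|---|---|---|
| none | $1/d$ | $O(d^{3/10})$ |
| 20% | $d^{-100}$ | $\Omega(d/\log^2d)$ |
| 20% | $\exp(-cd^{1/5}/\log^3d)$ | $\Omega(d^{3/5})$ |
| 20% | $\exp(-Cd^{1/5})$ | $O(d^{3/10})$ |

*Table 1. Rounds that Gaussian batch methods need to find a stationary point with probability $1/2$, for $L=\delta=\Delta=1$, $\epsilon=d^{-1/10}$, $k=\Theta(d)$ and large $d$.*

## 5 Conclusion

LP decoding remains robust on arbitrary Lipschitz rewards once its perturbations are correlated at a random scale. The cost of giving up smoothness is precision: the error decays like $1/\sqrt{\log(1/\eta)}$, and no other one-round design or decoder does substantially better. We leave open the exact dependence on $\log k$, and whether Theorem 4 extends to arbitrary adaptive designs.

## 6 Appendix

### 6.1 Standard facts

We use symmetrization, the contraction principle, the Azuma–Hoeffding inequality and the following facts [19].

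- A $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/(2K^2)}$. In particular, $\Pr[\|g\|\ge2\sqrt k]\le e^{-k/2}$ for $g\in\mathbb R^d$ and $k\ge d$.
- If $u$ is uniform on the unit sphere of $\mathbb R^n$, then $\Pr[u_1\ge t]\le e^{-nt^2/2}$.
- The norm of the first $m$ coordinates of such a $u$ lies within a factor $2$ of $\sqrt{m/n}$, except with probability $2e^{-c_0m}$. Here $c_0>0$ is absolute.

### 6.2 Proof of Lemma 2

Let $\mu=\mathbb E|X|=\sqrt{2/\pi}$ and $\mathcal V=\{(a,v):\mathbb E|a+\langle v,g\rangle|=\mu\}$. By convexity and symmetry, $|a|\le1$ and $\|v\|\le1$ on $\mathcal V$. For $(a,v)\in\mathcal V$ and $Y=|a+\langle v,g\rangle|$, we claim that

$$\mathbb E(Y-z)_+\le\mathbb E(|X|-z)_+=\mu e^{-z^2/2}-z\rho .\tag{4}$$

For $v=0$ this is Jensen's inequality. For $b=\|v\|>0$ we use the crossing argument of [18]. The ratio of the densities of $Y$ and $|X|$ at $y\ge0$ is proportional to

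$$\cosh(ay/b^2)\exp\big(-(b^{-2}-1)y^2/2\big).$$

Its logarithm is concave in $y^2$, since $\tanh(x)/x$ decreases. Hence $I=\{y:p_Y(y)>p_{|X|}(y)\}$ is an interval. If $I$ is empty, the two laws agree.

Otherwise, let $\ell$ be the affine function that agrees with $(y-z)_+$ at the endpoints of $I$, taking slope $1$ if $I$ is unbounded. Then $(y-z)_+-\ell(y)$ is nonpositive on $I$ and nonnegative off $I$. Its integral against $p_Y-p_{|X|}$ is therefore nonpositive. The term $\ell$ contributes zero, because the two laws have the same mean. This proves (4).

The function $\chi(x)=|x|-2(|x|-z)_+$ is $1$-Lipschitz, and (4) gives $\mathbb E\chi(Y)\ge2\gamma+2z\rho$. Set

$$Z=\sup_{(a,v)\in\mathcal V}\Big(\mathbb E\chi(a+\langle v,g\rangle)-\frac1k\sum_i\chi(a+\langle v,g_i\rangle)\Big).$$

Symmetrization and contraction give $\mathbb EZ\le2(1+\sqrt d)/\sqrt k\le\gamma/2$. Also, $Z$ is a $k^{-1/2}$-Lipschitz function of $(g_1,\dots,g_k)$. Thus $Z\le\gamma$ with probability at least $1-e^{-\gamma^2k/8}$.

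Work on this event, and write $Y_i=|a+\langle v,g_i\rangle|$. Since $\sum_{i\in S}Y_i\le z\rho k+\sum_i(Y_i-z)_+$, on $\mathcal V$ we have

$$\sum_{i\notin S}Y_i-\sum_{i\in S}Y_i\ \ge\ \sum_i\chi(Y_i)-2z\rho k\ \ge\ \gamma k\|v\|.\tag{5}$$

By homogeneity, the inequality between the outer terms holds for all $(a,v)$.

Now let $(a,v)$ be a minimizer, and put $D_i=a-a_0+\langle v-v_0,g_i\rangle$. Then $\sum|e_i-D_i|\le\sum|e_i|$. The triangle inequality gives

$$\sum_{i\notin S}|D_i|-\sum_{i\in S}|D_i|\le2\sum_{i\notin S}|e_i|.$$

Apply (5) to $(a-a_0,v-v_0)$. ∎

### 6.3 Proof of Theorem 1

We have $G=\mathbb E_g\nabla F(x_0+sg)$. Given $s$, the point $x_0+sg$ has law $\mathcal N(\theta,\sigma^2I_d)$. Hence $\|G\|\le L$ and $\mathbb EG=\nabla F_\sigma(\theta)$.

Write $y_i=F_s(x_0)+\langle sG,g_i\rangle+e_i$. For uncorrupted $i$ we have $|e_i|\le|R_s^{(i)}|+\eta$, where $R_s^{(i)}$ is the residual at $g_i$. Projection does not increase the distance to $G$. On the event of Lemma 2 we therefore have

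$$\|\hat v-G\|\le\frac2\gamma\Big(\frac1k\sum_{i=1}^k\frac{|R_s^{(i)}|}s+\frac\eta s\Big).$$

The right side does not depend on the adversary. Off that event, $\|\hat v-G\|\le2L$.

The density of $s$ is $1/(Js)$ on $[\sigma e^{-J},\sigma]$. Lemma 1 and Cauchy–Schwarz give $\mathbb E[|R_s|/s]\le L/\sqrt{2J}$. Moreover, $\mathbb E[\eta/s]\le\eta e^J/(\sigma J)\le L/J$. This proves (1).

For (2), convexity of the distance to a convex set gives

$$\mathbb E\operatorname{dist}(G,\partial_\delta F(\theta))\le2L\Pr[\sigma\|g\|\ge\delta]\le2Le^{-k/2}.\qquad∎$$

### 6.4 Proof of Theorem 2

We run the scheme of [9] on $F_\sigma$ and account for the adversarial bias. Set

$$\sigma=\frac\delta{4\sqrt k},\quad J=\Big(\frac{32L}{\gamma\epsilon}\Big)^2,\quad M=\Big\lceil\frac{64L^2}{\epsilon^2}\Big\rceil,\quad N=\Big\lceil\frac{8(\Delta+L\delta)}{\delta\epsilon}\Big\rceil,\quad D=\frac\delta{2M}.$$

For large $C$, Theorem 1 applies. Its error bound $\mathcal E$ in (1) then satisfies $2\mathcal E+2Le^{-k/2}\le\epsilon/2$.

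Run $N$ epochs of $M$ steps, resetting the increment $p_t$ to zero at the start of each epoch. Step $t$ is as follows.

1. Set $\theta_t=\theta_{t-1}+p_t$, and draw $w_t$ uniformly from the segment $[\theta_{t-1},\theta_t]$.
2. Run Algorithm 1 at $w_t$ to obtain $\hat v_t$.
3. Let $p_{t+1}$ be the projection of $p_t+h\hat v_t$ onto the ball of radius $D$, where $h=D/(L\sqrt M)$.

Return the starting point $\bar\theta$ of a uniformly random epoch.

Within an epoch, the usual regret bound for projected gradient ascent gives

$$\sum_t\langle\hat v_t,p_t\rangle\ge D\Big\|\sum_t\hat v_t\Big\|-\frac{D^2}{2h}-\frac h2\sum_t\|\hat v_t\|^2\ge D\Big\|\sum_t\hat v_t\Big\|-DL\sqrt M .$$

Let $G_t$ be the vector in Theorem 1. Since $p_t$ is determined before the random choices of step $t$,

$$\mathbb E[F_\sigma(\theta_t)-F_\sigma(\theta_{t-1})]=\mathbb E\langle G_t,p_t\rangle\ge\mathbb E\langle\hat v_t,p_t\rangle-D\mathcal E .$$

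The vectors $G_t-\nabla F_\sigma(w_t)$ are martingale differences with second moments at most $L^2$. With $V=\frac1M\sum_t\nabla F_\sigma(w_t)$, it follows that

$$\mathbb E\Big\|\sum_t\hat v_t\Big\|\ge M\,\mathbb E\|V\|-L\sqrt M-M\mathcal E .$$

The expected gain in $F_\sigma$ over the epoch is therefore at least $\frac\delta2(\mathbb E\|V\|-2L/\sqrt M-2\mathcal E)$. The total gain over all epochs is at most $\Delta+L\sigma\sqrt d\le\Delta+L\delta$. For a random epoch this yields $\mathbb E\|V\|\le\epsilon/2+2\mathcal E$.

Every $w_t$ in that epoch lies within $\delta/2$ of $\bar\theta$. Hence

$$\operatorname{dist}(V,\partial_\delta F(\bar\theta))\le2L\Pr[\sigma\|g\|\ge\delta/2]\le2Le^{-k/2},$$

and the theorem follows. ∎

### 6.5 A random masking function

Both lower bounds use a function with plateaus of random height at $J$ scales. The adversary hides a weak signal by shifting these heights.

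Let $m=\lceil C_0\log k\rceil$, where $C_0$ is a large absolute constant, so that in particular $m\ge1+\log_2k$. In both proofs $J$ is an integer of order $\log\Lambda$, so (3) ensures $d\ge2mJ$. Fix orthonormal coordinates and split the first $mJ$ of them into blocks $P_1x,\dots,P_Jx\in\mathbb R^m$. Put $s_j=2^{-j}$.

Give each coordinate in block $j$ an offset $\omega$. The hyperplanes on which that coordinate lies in $\omega+s_j\mathbb Z$ are *walls of level $j$*. We define half-open *cells of level $j$* in two ways.

- In the **nested** version, they are cut out by the walls of levels $1,\dots,j$.
- In the **plain** version, they are cut out by the walls of level $j$ alone.

Let $Q_j(x)$ be the level-$j$ cell containing $x$, and let $W_j(x)$ be the distance from $x$ to its boundary. For $\kappa\in(0,1/4)$ and numbers $\xi_Q\in[-1,1)$ indexed by the cells, define

$$\psi_j(x)=\min\Big\{1,\Big(\frac{W_j(x)}{\kappa s_j}-1\Big)_+\Big\},\qquad H_\xi(x)=\alpha\sum_{j=1}^Js_j\,\xi_{Q_j(x)}\,\psi_j(x),\qquad\alpha=\frac\kappa{2\sqrt J}.$$

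**Lemma 3.** *In both versions, $H_\xi$ is $\frac12$-Lipschitz and $|H_\xi|\le\alpha$.*

*Proof.* Each summand is continuous and piecewise affine. Almost everywhere, the gradient of the $j$th summand vanishes unless $\kappa s_j<W_j(x)<2\kappa s_j$. In that case it has length at most $\alpha/\kappa$ and lies along the coordinate axis normal to the nearest bounding wall.

If two levels $j\ne j'$ used the same axis, then $W_j(x)=W_{j'}(x)$. This is impossible, because the intervals $(\kappa s_j,2\kappa s_j)$ are disjoint. The gradients are thus orthogonal, and $\|\nabla H_\xi\|\le\alpha\sqrt J/\kappa=1/2$. The bound on $|H_\xi|$ follows from $\sum s_j\le1$. ∎

We take the $\xi_Q$ independent and uniform on $[-1,1)$. Write $[\,\cdot\,]$ for reduction modulo $2$ into this interval. For fixed $h$, the variable $[\xi_Q+h]$ is again uniform. It equals $\xi_Q+h$ except with probability at most $|h|/2$. We call the exceptional event a *wrap*.

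### 6.6 Proof of Theorem 3

Rescale so that $L=\delta=1$, and take $J=\lceil\log_2\Lambda\rceil$. Then $s_J\le\eta$. We define $F$ on the unit ball and extend it by composing with the projection onto that ball. We may therefore assume that all queries lie in the ball.

**The instance.** Use the nested construction, with a Haar-random coordinate system and independent offsets uniform on $[0,1]$. Let $u$ be the last basis vector and $b$ a uniform sign. Set

$$F(x)=H_\xi(x)+b\epsilon\langle u,x\rangle,\qquad\epsilon=\frac{\rho\alpha}{48m^{3/2}} .$$

The parameter $\kappa=2^{-t_0}$, with $t_0$ an integer, is chosen below. The function $F$ is $1$-Lipschitz. Since $H_\xi$ is constant along $u$, every $v\in\partial_1F(0)$ satisfies $\langle v,u\rangle=b\epsilon$.

Condition on the procedure's random seed, so that the queries are fixed. Write $|w|_*=\sqrt{m/d}\,\|w\|$. By Section 6.1 and a union bound, with probability at least $11/12$ every difference $w$ of two queries satisfies

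$$|\langle u,w\rangle|\le|w|_*,\qquad\tfrac12|w|_*\le\|P_jw\|\le2|w|_*\quad(1\le j\le J).\tag{6}$$

Under (6), two queries in the same level-$j$ cell satisfy $|w|_*\le2\sqrt m\,s_j$.

**The answers.** The cells that contain queries form a tree, with the whole space as root. We use its heavy-path decomposition [20]. A cell of level at least $2$ is *heavy* if it holds more than half of its parent's queries, counted with multiplicity. All other non-root cells are *light*. Each query lies in at most $1+\log_2k\le m$ light cells.

Working upward from level $J$, choose a query $p(Q)$ in each occupied cell $Q$. If $Q$ has a heavy child, use that child's choice. Set $p(\text{root})=0$ and

$$h_Q=\langle u,\,p(Q)-p(\text{parent of }Q)\rangle .$$

Then $h_Q=0$ for heavy cells. Under (6), $|h_Q|\le4\sqrt m\,s_j$ for cells of level $j$.

For an occupied level-$j$ cell put $\xi'_Q=[\xi_Q+b\epsilon h_Q/(\alpha s_j)]$. The adversary's *proposed answer* at a query $x$ is $H_{\xi'}(x)$. It gives the proposed answers if Definition 1 allows them, and the true values otherwise.

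**The proposed answers are usually allowed.** Fix a coordinate system satisfying (6). Call a query $x$ *bad* if some light cell $Q_j(x)$ has a wrap or has $\psi_j(x)<1$. If $x$ is not bad, the shifts telescope:

$$H_{\xi'}(x)=H_\xi(x)+b\epsilon\langle u,p(Q_J(x))\rangle .$$

This differs from $F(x)$ by at most $2\epsilon\sqrt m\,s_J\le\eta$.

Given the offsets, the probability of a wrap in one of the light cells of $x$ is at most $m\cdot2\epsilon\sqrt m/\alpha=\rho/24$.

It remains to treat the event $\psi_j(x)<1$. A union bound over all levels would lose a factor $J$, so we show that few levels matter. Over the random offsets,

$$\Pr[W_j(x)\le r]\le\sum_{i\le j}\frac{2mr}{s_i}\le\frac{4mr}{s_j}.\tag{7}$$

For $i\in\mathbb Z$, let $n_i$ count the queries $x'$ with $|x'-x|_*\le2^{-i}$. These numbers lie in $[1,k]$, are nonincreasing, and do not depend on the offsets. Put $q=\lceil\log_2(4\sqrt m)\rceil$.

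If $\psi_j(x)<1$, then almost surely there is an integer $t\ge t_0$ with

$$2^{-t}s_j<W_j(x)\le2^{1-t}s_j .$$

By (6), every query counted by $n_{j+t+1}$ then lies in $Q_j(x)$. For $j\ge2$, every query in $Q_{j-1}(x)$ is counted by $n_{j-q}$. So if $Q_j(x)$ is light and $j\ge2$, then

$$n_{j+t+1}\le\tfrac12n_{j-q}.\tag{8}$$

Telescoping gives $\sum_j\log_2(n_{j-q}/n_{j+t+1})\le(t+q+1)\log_2k$. For each $t$, there are thus at most $(t+q+1)m$ levels that satisfy (8) or equal $1$. This set of levels does not depend on the offsets. By (7), the probability that some light cell of $x$ has $\psi_j(x)<1$ is at most

$$\sum_{t\ge t_0}(t+q+1)m\cdot8m2^{-t}=16m^2\kappa(t_0+q+2).$$

This is at most $\rho/24$ if $\kappa$ is the largest power of two below $cm^{-5/2}$, with $c$ small.

Each query is therefore bad with probability at most $\rho/12$. By Markov's inequality, more than $\rho k$ are bad with probability at most $1/12$. Including the failure of (6), the proposed answers are used with probability at least $5/6$.

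**The proposed answers do not reveal $b$.** Given the coordinate system, the offsets and $b$, the $\xi'_Q$ are independent and uniform. Hence the output $v'$ on the proposed answers satisfies $b\langle v',u\rangle\le0$ with probability at least $1/2$.

With probability at least $1/3$, the actual output is thus at distance at least $\epsilon$ from $\partial_1F(0)$. Here $\epsilon\ge cm^{-4}J^{-1/2}$. Averaging over the seed and then fixing the random instance completes the proof. ∎

### 6.7 Proof of Theorem 4

Rescale so that $L=1$ and $\delta=1/4$, and take $J=\lceil\log_2(1/\eta)\rceil$. Use the plain construction, with the standard coordinates and zero offsets. Set

$$\kappa=\frac\rho{32m},\qquad K=12\sqrt m,\qquad\beta=\frac{\rho\alpha}{8K}.$$

Then $\beta\ge cm^{-3/2}J^{-1/2}$. With a small enough constant in the theorem, we have $\epsilon\le\beta/2$ and $T(J+3)^2\le d/8$.

**The instance.** Let $\bar x\in\mathbb R^n$ denote the last $n=d-mJ\ge d/2$ coordinates of $x$. Draw $u$ uniformly from the unit sphere of $\mathbb R^n$, and set

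$$F(x)=H_\xi(x)-\beta\|\bar x-u\| .$$

This function is $1$-Lipschitz, and $\sup F-F(0)\le2\alpha+\beta\le1/4$.

Suppose $\|\bar x-u\|\ge1/2$. Then every gradient within distance $1/4$ of $x$ has component at least $\beta\sqrt3/2>\epsilon$ in the direction $u-\bar x$. So stationary points satisfy $\|\bar x-u\|<1/2$, which forces the angle between $\bar x$ and $u$ to be less than $30^\circ$. For fixed $x$ it follows that

$$\Pr_u\big[\|\bar x-u\|<1/2\big]\le e^{-3n/8}\le e^{-3d/16}.\tag{9}$$

Write $F(x)=H_\xi(x)-\beta\|\bar x\|+\beta\varphi(x)$, where $\varphi(x)=\|\bar x\|-\|\bar x-u\|$. The function $\varphi$ is $2$-Lipschitz and $|\varphi|\le1$.

In a round with center $x_0$ and radius $r$, put $\varphi_0=\mathbb E_g\varphi(x_0+rg)$ and $w(x)=\varphi(x)-\varphi_0$. A fresh query satisfies $\mathbb E|w(x)|\le\min\{1,2r\}$. The *level* of the round is the smallest $j\in\{1,\dots,J\}$ with $Ks_j\le r$, if there is one. Consequently,

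$$\mathbb E|w(x)|\le4Ks_j\ \text{ in a round of level }j,\qquad\mathbb E|w(x)|\le2K\eta\ \text{ in a round with no level}.\tag{10}$$

**The answers.** Process the queries one at a time. A query $x$ visits its $J$ cells. When a cell $Q$ of level $j$ is visited for the first time, define $\xi'_Q$ as follows.

- If the current round has level $j$, set $\xi'_Q=[\xi_Q+\beta w(x)/(\alpha s_j)]$, and say that $x$ *marks* $Q$.
- Otherwise, set $\xi'_Q=\xi_Q$.

A later round may zoom in on a marked cell, and the adversary must then undo the shift. At the start of each round, for each level $l$, it looks for the earliest query $x'$ that has marked a level-$l$ cell and satisfies

$$\|P_l(x'-x_0)\|_\infty\le3\sqrt m\,s_l .\tag{11}$$

Call that cell $Q_l^*$, if it exists.

The *advice* for the round consists of $J+1$ numbers, each rounded to the nearest multiple of $2^{-J}$. The first, $\tilde\varphi$, is the rounding of $\varphi_0$. For each $l$, the number $\tilde e_l$ is the rounding of $\xi_{Q_l^*}-\xi'_{Q_l^*}$, or zero if $Q_l^*$ does not exist. The proposed answer is

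$$A(x)=H_{\xi'}(x)-\beta\|\bar x\|+\beta\tilde\varphi+\alpha\sum_{l=1}^Js_l\,\tilde e_l\,\psi_l(x)\,\mathbf 1[Q_l(x)=Q_l^*].$$

We analyze the ideal interaction in which these answers are always given. The real adversary follows it for as long as Definition 1 allows, and is truthful afterwards.

**The ideal interaction reveals little about $u$.** List the values $\xi'_Q$ in order of first visit as $\zeta_1,\zeta_2,\dots$, padding the list with fresh uniform variables. The variable $\xi_Q$ is not used before the first visit to $Q$, and its shift is determined by then. Hence the $\zeta_i$ are independent and uniform, even conditionally on $u$, the Gaussian vectors and the method's seed.

The marks and the cells $Q_l^*$ are determined by the centers, radii and queries. The transcript is therefore a function of $\zeta$, the Gaussian vectors, the seed and the advice. Fix the first three, which are jointly independent of $u$.

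Each advice number lies in $[-2,2]$ and so takes at most $2^{J+3}$ values. This leaves at most $2^{T(J+3)^2}\le2^{d/8}$ possible outputs. By (9), the ideal output is stationary with probability at most

$$2^{d/8}e^{-3d/16}\le1/8 .$$

**The proposed answers are usually allowed.** Let $E$ be the event that both of the following hold.

(i) Every coordinate of every Gaussian vector $g_i$ has absolute value at most $\sqrt m$.

(ii) Whenever $x$ is a query in a round of radius $r>0$, and $x'$ is another query from the same or an earlier round, we have $\|P_l(x-x')\|_\infty>r/2$ for all $l$.

A unit cube in $\mathbb R^m$ has Gaussian measure at most $(2\pi)^{-m/2}$. Since $T,J,d\le k$, a large enough $C_0$ gives

$$\Pr[E^c]\le2Tkd\,e^{-m/2}+(Tk)^2J(2\pi)^{-m/2}\le1/16 .$$

Work on $E$. Let $x$ be a query in a round with center $x_0$ and radius $r$. Suppose that $Q_l(x)$ was marked by a different query $x'$. Then $\|P_l(x-x')\|_\infty\le s_l$, so (ii) forces $r<2s_l$. The round of $x'$ has radius at least $Ks_l$, so it is an earlier round. By (i), $x'$ satisfies (11).

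By (ii), any two queries from rounds of level $l$ are more than $6\sqrt m\,s_l$ apart in the sup norm of block $l$. So no other marking query satisfies (11), and $Q_l(x)=Q_l^*$. Thus the advice undoes, up to rounding, every shift in the cells of $x$ that was made by another query.

Also by (ii), in a round of level $j$ every query is the first to visit its level-$j$ cell, and marks it. In such a round,

$$A(x)-F(x)=\alpha s_j\big(\xi'_{Q_j(x)}-\xi_{Q_j(x)}\big)\psi_j(x)-\beta w(x)+\mathrm{err},\tag{12}$$

where $|\mathrm{err}|\le(\alpha+\beta)2^{-J}\le\eta/2$. In a round with no level, (12) holds without its first term.

In a round of level $j$, call $x$ *bad* if $\psi_j(x)<1$ or if $x$ marks a cell with a wrap. In a round with no level, call $x$ bad if $\beta|w(x)|>\eta/2$. On $E$, equation (12) shows that $|A(x)-F(x)|\le\eta$ whenever $x$ is not bad.

We now bound the probability that a query is bad. We condition on $u$ and on everything processed before that query, but not on $E$.

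In a round of level $j$, each coordinate of $P_jx$, reduced modulo $s_j$, has density at most $1/s_j+1/(r\sqrt{2\pi})\le2/s_j$. Hence $\Pr[\psi_j(x)<1]\le8m\kappa=\rho/4$. By (10), a wrap has probability at most $2\beta K/\alpha=\rho/4$. In a round with no level, (10) and Markov's inequality give the bound $4\beta K\le\rho/2$.

Each query is therefore bad with conditional probability at most $\rho/2$. By the Azuma–Hoeffding inequality, some round has more than $\rho k$ bad queries with probability at most $Te^{-\rho^2k/2}$. This is at most $1/16$, since $T\le k$ and (3) makes $k$ large.

The real and ideal interactions thus coincide with probability at least $7/8$. The real output is stationary with probability at most $1/8+1/8=1/4$. By averaging, the same bound holds for some fixed choice of $(u,\xi)$. ∎
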